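\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\smallskip}
\begin{document}

\begin{center}
{\Large Contamination before and after Random Censoring:\\[2pt]
Sharp Sample Size Bounds for Tail Index Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\textbf{Abstract}

We determine how many observations are needed to estimate the tail exponent $1/\gamma_1$ of a randomly right-censored Pareto-type variable when, above every level, a proportion at most $\epsilon$ of the population is contaminated. The lifetime and censoring tails range over a Hall-type class with remainder $x^{-\rho}$, and their exponents are bounded below and sum to at most $\nu$. If contamination precedes censoring and $\epsilon$ is bounded away from $1$, the minimax sample size for a small error $\Delta$ is $\Delta^{-2-\nu/\rho}(1-\epsilon)^{-\nu/\Delta}$, up to constant factors. If contamination follows censoring and $\epsilon$ is below an explicit bound, it is infinite for $\Delta\le\Delta_0:=\nu\epsilon/\{2(1-\epsilon)\}$ and of order $(\Delta-\Delta_0)^{-2-\nu/\rho}$ just above $\Delta_0$. Neither result requires weak censoring. We also show that pre-censoring contamination of any size $\epsilon>0$ can make the minimum density power divergence estimator inconsistent, for any fixed tuning parameter and any deterministic intermediate number of extremes. A simple correction restores consistency for every $\epsilon<1$, at the best possible rate $1/\log n$.

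\textbf{Keywords:} Contamination; Heavy tails; Minimax lower bound; Random censoring; Tail index.

\section{\textbf{Introduction}}

Large insurance claims and long survival times are often known only to exceed some limit, and some of the recorded values may not come from the population under study. Both defects matter most in the upper tail, where the data are scarce. This paper measures their joint cost, which turns out to depend on the order in which they occur.

Let $X$ and $C$ be independent positive random variables with continuous cumulative distribution functions (cdfs) $F$ and $G$. We write $P_{F,G}$ for the law of the pair
\[
Z:=\min(X,C),\qquad \delta:=\mathbb{I}_{\{X\le C\}}.
\]
The tails $\ol F:=1-F$ and $\ol G:=1-G$ are of Pareto type if they vary regularly with indices $-\lambda_1$ and $-\lambda_2$. The numbers $\gamma_j:=1/\lambda_j>0$ are the tail indices, and we put
\[
\gamma:=\frac1{\lambda_1+\lambda_2},\qquad p:=\frac{\lambda_1}{\lambda_1+\lambda_2},\qquad q:=1-p .
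\]
Thus $p$ is the limiting share of uncensored extremes, and censoring is called weak if $p>1/2$. Errors will be measured on the exponent $\lambda_1$. Given $n$ independent observations, $Z_{1:n}\le\dots\le Z_{n:n}$ are the order statistics and $\delta_{[i:n]}$ is the indicator attached to $Z_{i:n}$.

For uncontaminated data, \cite{EFG08} adapted Hill's estimator to censoring. Estimators based on product-limit integrals were studied by \cite{WW14}, \cite{BWW19}, \cite{BR23} and \cite{MNS25}, and a version valid for all $0<p<1$ was given by \cite{NGM26}.

To resist outliers, \cite{DGG21} and \cite{GNM25} used the minimum density power divergence (MDPD) method of \cite{Basu98}. For a tuning parameter $\alpha>0$, the estimator $\wh\gamma_{1,\alpha}$ of \cite{GNM25} is a root $g$ of
\begin{equation}\label{mdpd}
\sum_{i=1}^k a_{ik}\,\frac{g-\log Y_i}{Y_i^{\alpha(1+1/g)}}=\frac{\alpha g(g+1)}{(1+\alpha+\alpha g)^2},
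\end{equation}
where
\[
Y_i:=\frac{Z_{n-i+1:n}}{Z_{n-k:n}},\qquad
a_{ik}:=\frac{\delta_{[n-i+1:n]}}{i}\prod_{j=i+1}^k\exp\Big\{-\frac{\delta_{[n-j+1:n]}}{j}\Big\},
\]
and $k=k_n$ is intermediate, meaning that $k\to\infty$ and $k/n\to0$. Their theorems give consistency and $\sqrt k$-normality for uncontaminated data with $p>1/2$, while robustness is examined by simulation. In their Section 4.3 they distinguish contamination of $X$ before censoring from contamination of $(Z,\delta)$ after it. They argue informally that the first scheme keeps the problem identifiable and that the second makes it ill-posed. This raises the question of what any estimator can achieve under each scheme.

The known bounds do not answer it. For complete and clean samples, the best rate was found by \cite{HW84} and refined by \cite{Drees01}, \cite{Novak14} and \cite{CK15}. \cite{BKS19} showed that a trimmed Hill estimator keeps this rate if the top $o(k)$ order statistics are corrupted, which is a vanishing share of the extremes used. For a fixed share of outliers in the model of \cite{Huber64}, the general lower bound of \cite{CGR18} gives an error that does not tend to zero.

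We let a proportion at most $\epsilon$ be contaminated above every level. Over the Hall-type class of Section \ref{sec2}, where $\rho$ is the second-order exponent and $\nu$ is the largest value of $1/\gamma$, the sample size needed for an error below $\Delta$ is of order
\begin{align*}
&\Delta^{-2-\nu/\rho}\,(1-\epsilon)^{-\nu/\Delta}&&\text{if contamination precedes censoring},\\
&\Big(\Delta-\frac{\nu\epsilon}{2(1-\epsilon)}\Big)_+^{-2-\nu/\rho}&&\text{if contamination follows censoring}.
\end{align*}
The ranges of $\epsilon$ and $\Delta$ are given in Theorem \ref{TH3}. In the first scheme, consistent estimation is possible even if most extremes are contaminated. The cost is exponential in $1/\Delta$, and we obtain it up to a constant factor. In the second scheme there is an error which no sample size removes, and we obtain its exact value. To our knowledge, these are the first minimax bounds for a censored tail index under contamination. We also show that $\wh\gamma_{1,\alpha}$ can be inconsistent in the first scheme, and we correct it.

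Section \ref{sec2} defines the two schemes and a slope estimator. Section \ref{sec3} states the finite-sample bounds, and Section \ref{sec4} treats a contamination that does not change with $n$. After the conclusion in Section \ref{sec5}, the proofs are given in Section \ref{sec6}. They rely on four lemmas collected in Appendix A.

\section{\textbf{Contamination of the extreme observations}}\label{sec2}

Fix $B,\rho>0$. Let $\mathcal H(\lambda)$ be the set of continuous cdfs $F$ on $(0,\infty)$ such that, for some $a_F\in[-B,B]$,
\begin{equation}\label{hall}
\big|\log\{x^{\lambda}\ol F(x)\}-a_F\big|\le Bx^{-\rho},\qquad x\ge1 .
\end{equation}
This is a logarithmic form of the class used by \cite{CK15}. It contains the strict Pareto law $\ol F(x)=x^{-\lambda}$, $x\ge1$, and, for suitable $B$ and $\rho$, the Burr and Fr\'echet laws.

The observations are drawn from
\[
P=(1-w)P_{F,G}+wR,
\]
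where $R$ is a law on $(0,\infty)\times\{0,1\}$. Both $w$ and $R$ are unknown. For $0\le\epsilon<1$, we require that
\begin{equation}\label{share}
w\,R(Z>x)\le\epsilon\,P(Z>x)\qquad\text{for all }x\ge0 .
\end{equation}
In words, an observation that exceeds $x$ is contaminated with probability at most $\epsilon$. In particular $w\le\epsilon$. We consider two schemes.

\begin{itemize}
\item In a \emph{post-censoring $\epsilon$-contamination}, $R$ is any law satisfying \eqref{share}.
\item In a \emph{pre-censoring $\epsilon$-contamination}, we also have $R=P_{F_c,G}$ for some continuous cdf $F_c$. Then $P=P_{F_*,G}$ with $F_*:=(1-w)F+wF_c$.
\end{itemize}

The two schemes allow the same amount of contamination among the observed extremes. They differ only in whether the contaminated values pass through the censoring mechanism. Throughout, we write
\[
c:=\log\frac1{1-\epsilon},\qquad \eta:=\frac{\epsilon}{1-\epsilon}.
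\]

A bound on $w$ alone would not be enough. If $w>0$ is fixed and $F_c$ has tail index $\gamma_c>\gamma_1$, as in the simulations of \cite{GNM25}, then the contaminated share above $x$ tends to $1$ and $F_*$ has tail index $\gamma_c$. Condition \eqref{share} excludes that mixture, but it assumes no regular variation or parametric form for $F_c$.

\subsection{A Nelson--Aalen slope estimator}

Let
\[
\Lambda_n(x):=\sum_{i:\,Z_{i:n}\le x}\frac{\delta_{[i:n]}}{n-i+1}
\]
be the Nelson--Aalen estimator. For $1\le m<n$ and $u\ge1$, put
\begin{equation}\label{slope}
\wh\lambda(m,u):=\frac{\Lambda_n(Z_{n-m:n})-\Lambda_n(u)}{\log(Z_{n-m:n}/u)}
\end{equation}
if $Z_{n-m:n}>u$, and $\wh\lambda(m,u):=0$ otherwise. For complete data, slopes between two levels are well known. \cite{dHR80} used two distant order statistics, and \cite{CK15} used two levels with a bounded ratio.

To see why \eqref{slope} is useful here, consider a pre-censoring contamination. Wherever $\ol G(e^t)>0$, condition \eqref{share} says that
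\begin{equation}\label{v}
v(t):=\log\frac{\ol F_*(e^t)}{(1-w)\ol F(e^t)}\in[0,c].
\end{equation}
Contamination therefore changes an increment of the cumulative hazard by at most $c$, however long the interval is.

\section{\textbf{Lower bounds and optimal sample sizes}}\label{sec3}

The first two theorems hold for every continuous censoring cdf. Both involve the level
\[
x_\Delta:=\Delta^{-1/\rho}(1-\epsilon)^{-1/\Delta}.
\]

\begin{theorem}[Lower bound]\label{TH1}
Let $G$ be any continuous cdf on $(0,\infty)$, and let $\lambda>0$, $0\le\epsilon<1$ and $0<\Delta\le\min(\lambda/4,B\rho/2)$. Put $b_1:=(B\rho/2)^{1/\rho}e^{-2/\lambda}$. There are cdfs $F_+\in\mathcal H(\lambda)$ and $F_-\in\mathcal H(\lambda-2\Delta)$, and a pre-censoring $\epsilon$-contamination of each, with the following property. For every $n$ and every estimator $\wh\lambda$, at least one of the two models satisfies
\[
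\PP\big(|\wh\lambda-\lambda_1|\ge\Delta\big)\ge\frac14\exp\Big\{-\frac{4n\Delta^2}{\lambda^2(1-\epsilon)}\,(b_1x_\Delta)^{-\lambda}\,\ol G(b_1x_\Delta)\Big\}.
\]
\end{theorem}

The estimator may use the whole sample, and it may depend on $G$ and $\epsilon$.

\begin{theorem}[Upper bound]\label{TH2}
Let $G$ be any continuous cdf on $(0,\infty)$, and let $F\in\mathcal H(\lambda_1)$, $0\le\epsilon<1$ and $\Delta,\kappa\in(0,1)$. Put $b_2:=e^{2B+2}$ and $m:=\lceil8\Delta^{-2}\log(6/\kappa)\rceil$. If
\[
n(1-\epsilon)\,\ol F(b_2x_\Delta)\,\ol G(b_2x_\Delta)\ge2m,
\]
then, under every pre-censoring $\epsilon$-contamination,
\[
\PP\big(|\wh\lambda(m,\Delta^{-1/\rho})-\lambda_1|\ge\Delta\big)\le\kappa .
\]
\end{theorem}

For $\epsilon$ bounded away from $1$, the two results say that accuracy $\Delta$ requires about $\Delta^{-2}$ observations beyond a level of order $x_\Delta$, and that this many suffice. The estimator uses neither $\epsilon$ nor $G$. Since $G$ is arbitrary, strong censoring is covered, and so is any continuous contamination of $C$ that leaves it independent of the lifetime.

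We now compare the two schemes over one class. Fix $\lambda_*>0$ and $\nu>2\lambda_*$, and let
\[
\Theta:=\{(\lambda_1,\lambda_2):\ \lambda_1\ge\lambda_*,\ \lambda_2\ge\lambda_*,\ \lambda_1+\lambda_2\le\nu\}.
\]
Let $N_{\rm pre}$ be the least $n$ for which some estimator satisfies $\PP(|\wh\lambda-\lambda_1|\ge\Delta)\le\kappa$ for all $(\lambda_1,\lambda_2)\in\Theta$, all $F\in\mathcal H(\lambda_1)$, $G\in\mathcal H(\lambda_2)$ and all pre-censoring $\epsilon$-contaminations. It is infinite if there is no such $n$. Define $N_{\rm post}$ in the same way for post-censoring contaminations.

\begin{theorem}[Optimal sample sizes]\label{TH3}
Fix $0<\ol\epsilon<1$. There is $\Delta_*>0$ such that the following holds for $0\le\epsilon\le\ol\epsilon$ and $0<\kappa\le1/8$. The number $\Delta_*$ and the constants implied by $\asymp$ depend only on $B,\rho,\lambda_*,\nu$ and $\ol\epsilon$.

\emph{(i)} If $0<\Delta\le\Delta_*$, then
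\[
N_{\rm pre}\asymp\log(1/\kappa)\,\Delta^{-2-\nu/\rho}\,(1-\epsilon)^{-\nu/\Delta}.
\]
\emph{(ii)} Assume that $\ol\epsilon/(1-\ol\epsilon)<1-2\lambda_*/\nu$, and put $\Delta_0:=\nu\eta/2$. If $0<\Delta\le\Delta_0$, then $N_{\rm post}=\infty$. If $\Delta_0<\Delta\le\Delta_0+\Delta_*$, then
\[
N_{\rm post}\asymp\log(1/\kappa)\,(\Delta-\Delta_0)^{-2-\nu/\rho}.
\]
\end{theorem}

For $\epsilon=0$, both formulas reduce to the censored analogue of the Hall--Welsh rate. For $\Delta\ge2\Delta_0$, both remain within a constant factor of it, because $\nu c/\Delta\le2\Delta_0/\Delta$. The schemes separate at $\Delta_0$. Below this accuracy, estimation is exponentially expensive in the first scheme and impossible in the second.

For fixed $\epsilon\in(0,1)$ and $\kappa$, inverting (i) shows that the minimax error under pre-censoring contamination is
\begin{equation}\label{rate}
\frac{\nu c}{\log n-(2+\nu/\rho)\log\log n+O(1)},\qquad n\to\infty .
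\end{equation}

To see the role of $p$, take $\lambda_1+\lambda_2=\nu$ and let $d:=\Delta/\lambda_1$ be the relative error. The last factor in (i) is then $(1-\epsilon)^{-1/(pd)}$. With $d=0.1$ and the values $p=0.55$, $\epsilon\in\{0.15,0.40\}$ used by \cite{GNM25}, it is about $19$ and $10^4$, respectively. The barrier in (ii) is $d=\eta/(2p)$, which is about $0.16$ for $p=0.55$ and $\epsilon=0.15$.

\section{\textbf{Consistency under a fixed contamination}}\label{sec4}

The theorems of \cite{GNM25} concern one distribution as $n\to\infty$. We now adopt this point of view, beginning with an example.

\begin{theorem}[Inconsistency of the MDPD estimator]\label{TH4}
Let $F$ and $G$ be strict Pareto cdfs, let $0<\epsilon<1$, and let $k=k_n$ be a deterministic intermediate sequence. There is a pre-censoring $\epsilon$-contamination, not depending on $n$, for which the following holds for every fixed $\alpha>0$. No sequence of estimators that solves \eqref{mdpd} with probability tending to one converges in probability to $\gamma_1$.
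\end{theorem}

The cdf $F_*$ in this example is not of Pareto type, so there is no conflict with the consistency theorem of \cite{GNM25}. The example shows that their theorem does not extend to any positive share of contaminated extremes, whatever the value of $p$.

The estimator can be corrected. Put $m_n:=\lceil\log n\rceil$, $\wh\lambda_n:=\wh\lambda(m_n,\log n)$ and $d_n:=1/(\log n\,\log\log n)$. Given any positive pilot estimator $\check\gamma_1$, define
\[
\widetilde\lambda_n:=\operatorname{median}\big\{\wh\lambda_n-d_n,\ 1/\check\gamma_1,\ \wh\lambda_n+d_n\big\}.
\]
This is a limited translation rule in the spirit of \cite{EM71}. It does not involve $\epsilon$, $B$ or $\rho$.

\begin{theorem}[Corrected estimator]\label{TH5}
Let $F\in\mathcal H(\lambda_1)$, and let $G$ be of Pareto type, with any $0<p<1$.

\emph{(i)} Under every fixed pre-censoring $\epsilon$-contamination with $\epsilon<1$,
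\[
|\widetilde\lambda_n-\lambda_1|\le\frac{c+o_{\PP}(1)}{\gamma\log n}.
\]
\emph{(ii)} If there is no contamination and $\check\gamma_1-\gamma_1=o_{\PP}(d_n)$, then $\PP(1/\widetilde\lambda_n=\check\gamma_1)\to1$.
\end{theorem}

Part (ii) applies to any $\sqrt k$-consistent pilot with $\sqrt k\,d_n\to\infty$. Such a pilot, whether $\wh\gamma_{1,\alpha}$ or the estimator of \cite{EFG08}, keeps its limit law on clean data.

The constant in (i) agrees with \eqref{rate} when $1/\gamma=\nu$. The next result shows that, for a fixed contamination of known level $\epsilon$, the rate stays the same and the best constant is exactly half as large.

\begin{theorem}[Best constant for a fixed contamination]\label{TH6}
Let $0<\epsilon<1$.

\emph{(i)} Let $0<K<c/2$ and $\lambda_0>0$, and let $G$ be of Pareto type. For every sequence of estimators $\ol\lambda_n$, there are a strict Pareto cdf, with $\lambda_1$ arbitrarily close to $\lambda_0$, and a fixed pre-censoring $\epsilon$-contamination of it, such that
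\[
\limsup_{n\to\infty}\PP\big(\gamma\log n\,|\ol\lambda_n-\lambda_1|\ge K\big)\ge1/2 .
\]
\emph{(ii)} Let $K>c/2$. There is a sequence of estimators, depending only on $K$ and $\epsilon$, for which this probability tends to $0$ for every $\lambda_1>0$, every $F\in\mathcal H(\lambda_1)$, every $G$ of Pareto type and every fixed pre-censoring $\epsilon$-contamination.
\end{theorem}

\section{\textbf{Conclusion}}\label{sec5}

Under \eqref{hall} and \eqref{share}, the distinction between contamination before and after censoring has a precise form. Before censoring, the tail index can be estimated consistently for every $\epsilon<1$, although not by the MDPD estimator itself. No procedure improves on the rate $1/\log n$. After censoring, in the range of Theorem \ref{TH3}(ii), the error $\nu\epsilon/\{2(1-\epsilon)\}$ is unavoidable, and it is approached at the same polynomial rate as for clean data.

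The estimators that attain the bounds of Theorem \ref{TH3} use $\rho$, and the one in part (ii) also uses $\epsilon$ and the other constants of the class. We have not determined the cost of adapting to these quantities. We also do not know whether the constant $c/2$ of Theorem \ref{TH6} can be approached when $\epsilon$ is unknown.

\section{\textbf{Proofs}}\label{sec6}

We use the following two-point bound \citep[Theorem 2.2]{Tsy09}. If two models, with laws $P_+$ and $P_-$, have values of $\lambda_1$ at distance at least $2\Delta$, then every estimator satisfies, under one of them,
\begin{equation}\label{BH}
\PP\big(|\wh\lambda-\lambda_1|\ge\Delta\big)\ge\tfrac14\exp\{-n\,\KL(P_+,P_-)\},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. Hazard rates below refer to the variable $t=\log x$.

\subsection{Proof of Theorem \ref{TH1} (Lower bound)}\ 

\step{Step 1: Two uncontaminated laws.}

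As in \cite{HW84}, we hide a change of exponent in the second-order term. Let $s:=\rho^{-1}\log\{B\rho/(2\Delta)\}\ge0$ and, for $t\ge0$,
\begin{equation}\label{Fpm}
\ol F_+(e^t):=e^{-\lambda t},\qquad \ol F_-(e^t):=e^{-\lambda t+2\Delta(t-s)_+}.
\end{equation}
Clearly $F_+\in\mathcal H(\lambda)$. With $a:=-2\Delta s$, we have
\[
0\le\log\{e^{(\lambda-2\Delta)t}\ol F_-(e^t)\}-a=2\Delta(s-t)_+\le\frac{2\Delta}{\rho}e^{\rho(s-t)}=Be^{-\rho t}.
\]
The case $t=0$ gives $|a|\le B$. Hence $F_-\in\mathcal H(\lambda-2\Delta)$.

\step{Step 2: Contaminations that delay the separation.}

Put $v_0:=2\Delta/\lambda\le1/2$ and $\ell:=(c-v_0)_+/\Delta$. If $\ell=0$, we leave both laws uncontaminated. Otherwise let
\[
v_+(t):=v_0+\Delta\min\{(t-s)_+,\ell\},\qquad v_-(t):=c-\Delta\min\{(t-s)_+,\ell\}.
\]
Both functions take values in $[v_0,c]$. The function $v_-$ is nonincreasing, and
\[
v_+'\le\Delta=\lambda v_0/2\le\lambda(1-e^{-v_0})\le\lambda(1-e^{-v_+}).
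\]
By Lemma \ref{lemma1}, the tails $\ol F_{*\pm}(e^t):=\ol F_\pm(e^t)\,e^{v_\pm(t)-v_\pm(0)}$ define pre-censoring $\epsilon$-contaminations of $F_\pm$.

Let $T:=s+\ell$. In either case, both resulting lifetime laws $F_{*\pm}$ have hazard rate $\lambda$ on $(0,s)$ and $\lambda-\Delta$ on $(s,T)$. Beyond $T$, their hazard rates are $\lambda$ and $\lambda-2\Delta$.

\step{Step 3: Divergence between the observed laws.}

We have $\ol F_{*+}(e^T)=e^{-\lambda T+\Delta\ell}\le e^{-\lambda T}/(1-\epsilon)$. Lemma \ref{lemma2} gives
\[
\KL(P_{F_{*+},G},P_{F_{*-},G})\le\frac{4\Delta^2}{\lambda^2(1-\epsilon)}\,e^{-\lambda T}\,\ol G(e^T).
\]
Since $\ell\ge c/\Delta-2/\lambda$, we have $e^T\ge b_1x_\Delta$. The theorem follows from \eqref{BH}.\qed

\subsection{Proof of Theorem \ref{TH2} (Upper bound)}

Let $\Lambda:=-\log\ol F_*$ and
\[
D_m:=\sup_{x\le Z_{n-m:n}}|\Lambda_n(x)-\Lambda(x)| .
\]
By \eqref{hall} and \eqref{v}, for $t\ge0$ with $\ol G(e^t)>0$,
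\begin{equation}\label{Lam}
\big|\Lambda(e^t)-\lambda_1t+a_F+\log(1-w)+v(t)\big|\le Be^{-\rho t},\qquad 0\le v(t)\le c .
\end{equation}
Almost surely $\ol G(Z_{n-m:n})>0$. Therefore, for any $m$ and $u$, on the event $Z_{n-m:n}>u\ge1$,
\begin{equation}\label{basic}
|\wh\lambda(m,u)-\lambda_1|\le\frac{c+2Bu^{-\rho}+2D_m}{\log(Z_{n-m:n}/u)} .
\end{equation}

Now take $m$ as in the theorem and $u=\Delta^{-1/\rho}$. By Lemma \ref{lemma3}, $\PP(D_m\ge\Delta)\le\kappa/2$. The number of observations above $b_2x_\Delta$ is binomial, and its mean is at least $2m$ because $\ol F_*\ge(1-\epsilon)\ol F$. By Chernoff's bound, this number is at most $m$ with probability at most $e^{-m/4}\le\kappa/2$.

Outside these two events, the numerator in \eqref{basic} is less than $c+(2B+2)\Delta$, and the denominator exceeds $\log(b_2x_\Delta/u)=c/\Delta+2B+2$. The ratio is less than $\Delta$.\qed

\subsection{Proof of Theorem \ref{TH3} (Optimal sample sizes)}

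Note that $\log\{1/(4\kappa)\}\ge\frac13\log(1/\kappa)$ for $\kappa\le1/8$.

\step{Step 1: Contamination before censoring.}

Over the class, $\ol F(x)\ol G(x)\ge e^{-4B}x^{-\nu}$ for $x\ge1$. Theorem \ref{TH2} then shows that $N_{\rm pre}$ is at most a constant times $\log(1/\kappa)\Delta^{-2}x_\Delta^\nu$.

For the converse, apply Theorem \ref{TH1} with $\lambda=\nu-\lambda_*$ and with $G$ strict Pareto of exponent $\lambda_*$. Both parameter pairs lie in $\Theta$ if $\Delta_*$ is small, and $y^{-\lambda}\ol G(y)\le y^{-\nu}$ for all $y>0$. Hence
\[
N_{\rm pre}\ge\tfrac14\lambda^2(1-\epsilon)\,\Delta^{-2}(b_1x_\Delta)^\nu\log\{1/(4\kappa)\}.
\]
This proves (i).

\step{Step 2: Lower bound for contamination after censoring.}

We first make two mixtures coincide, which is the usual device in robust statistics \citep[see][]{CGR18}. For $0\le r\le1$, let $R_r$ be the law under which $Z$ is strict Pareto with exponent $\nu$ and $\delta$ is an independent Bernoulli$(r)$ variable. If $F$ and $G$ are strict Pareto with exponents $\lambda$ and $\nu-\lambda$, then $P_{F,G}=R_{\lambda/\nu}$.

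Put $\lambda':=\nu-\lambda_*$ and $\lambda:=\lambda'-\nu\eta$. By the assumption on $\ol\epsilon$, the difference $\lambda-\lambda_*$ is bounded below by a positive constant. Since $(1-\epsilon)(\lambda'-\lambda)/\nu=\epsilon$,
\begin{equation}\label{same}
(1-\epsilon)R_{\lambda'/\nu}+\epsilon R_0=(1-\epsilon)R_{\lambda/\nu}+\epsilon R_1 .
\end{equation}
Both sides satisfy \eqref{share}, and their exponents $\lambda_1$ differ by $2\Delta_0$. By \eqref{BH}, $N_{\rm post}=\infty$ for $\Delta\le\Delta_0$.

Next let $\xi:=\Delta-\Delta_0\in(0,\Delta_*]$. Define $F_\pm$ and $s$ as in \eqref{Fpm}, with $\xi$ in place of $\Delta$, and let $G$ be strict Pareto with exponent $\nu-\lambda$. The law $P_-:=(1-\epsilon)P_{F_-,G}+\epsilon R_1$ satisfies \eqref{share}, because $\ol F_-\ge\ol F_+$. Its parameter $(\lambda-2\xi,\nu-\lambda)$ lies in $\Theta$ if $\Delta_*$ is small, and $\lambda'-(\lambda-2\xi)=2\Delta$.

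Let $P_+$ be the left side of \eqref{same}, which also equals $(1-\epsilon)P_{F_+,G}+\epsilon R_1$. By convexity of the divergence and Lemma \ref{lemma2},
\[
\KL(P_+,P_-)\le\KL(P_{F_+,G},P_{F_-,G})\le\frac{4\xi^2}{\lambda^2}e^{-\nu s}=\frac{4\xi^2}{\lambda^2}\Big(\frac{2\xi}{B\rho}\Big)^{\nu/\rho}.
\]
The lower bound in (ii) follows from \eqref{BH}.

\step{Step 3: An estimator based on four counts.}

Here $\eta<1$, and $C_1,C_2,C_3$ denote constants depending only on $B,\rho,\lambda_*,\nu$. Write $\sigma:=\lambda_1+\lambda_2$. On $\Theta$ we have $2\lambda_*\le\sigma\le\nu$ and $p,q\ge p_*:=\lambda_*/\nu$. For a small $\zeta>0$, put
\[
L:=\frac1{\lambda_*p_*},\qquad z_1:=\zeta^{-1/\rho},\qquad z_2:=e^Lz_1 .
\]
For $j\in\{1,2\}$ and $d\in\{0,1\}$, let $\pi_{jd}:=P(Z>z_j,\delta=d)$, and let $\wh\pi_{jd}$ be the corresponding sample frequency.

We have $P\ge(1-w)P_{F,G}$ as measures, while \eqref{share} gives
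\[
P(Z>x)\le(1+\eta)(1-w)P_{F,G}(Z>x).
\]
Let $h:=(1-w)e^{a_F+a_G}\ge e^{-2B}/2$. By Lemma \ref{lemma4}, for $\zeta$ small enough,
\[
\pi_{j1}\ge e^{-C_1\zeta}phz_j^{-\sigma},\qquad \pi_{j0}\ge e^{-C_1\zeta}qhz_j^{-\sigma},\qquad \pi_{j0}+\pi_{j1}\le e^{C_1\zeta}(1+\eta)hz_j^{-\sigma}.
\]
In particular $\pi_{jd}\ge\zeta^{\nu/\rho}/C_2$. Chernoff's bound gives $\PP(|\wh\pi_{jd}/\pi_{jd}-1|>\zeta)\le2\exp(-n\pi_{jd}\zeta^2/3)$. Suppose that
\begin{equation}\label{nsize}
n\ge3C_2\,\zeta^{-2-\nu/\rho}\log(8/\kappa),
\end{equation}
and put $\omega:=(C_1+2)\zeta$. Then, with probability at least $1-\kappa$, for $j=1,2$,
\begin{equation}\label{compat}
\wh\pi_{j1}\ge e^{-\omega}phz_j^{-\sigma},\qquad \wh\pi_{j0}\ge e^{-\omega}qhz_j^{-\sigma},\qquad \wh\pi_{j0}+\wh\pi_{j1}\le e^{\omega}(1+\eta)hz_j^{-\sigma}.
\end{equation}
Call a point of $\Theta$ \emph{compatible} if its values of $p,q,\sigma$ satisfy \eqref{compat} for $j=1,2$ and some $h>0$. Let $\wh\lambda$ be the average of the infimum and the supremum of $\lambda_1$ over the compatible points, and $0$ if there are none.

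\step{Step 4: Diameter of the compatible set.}

Take two compatible points, and mark the second with primes. Put $r_j:=h'z_j^{-\sigma'}/(hz_j^{-\sigma})$ and $\widetilde\eta:=e^{2\omega}(1+\eta)-1$. We use the first inequality of \eqref{compat} for the primed point, the second for the unprimed point, and the third for both. This gives
\[
p'r_j+q\le(1+\widetilde\eta)\min(1,r_j).
\]
If $r_j\ge1$, this reads $p'-p\le\widetilde\eta-p'(r_j-1)$. If $r_j<1$, division by $r_j$ gives $p'-p\le\widetilde\eta-q(1/r_j-1)$. In both cases
\[
p'-p\le\widetilde\eta-p_*|\log r_j| .
\]
As $\log r_1-\log r_2=(\sigma'-\sigma)L$, one of the two indices has $|\log r_j|\ge|\sigma'-\sigma|L/2$. Since $\sigma p_*L/2\ge1$,
\[
\lambda_1'-\lambda_1=\sigma(p'-p)+p'(\sigma'-\sigma)\le\sigma\widetilde\eta-\Big(\frac{\sigma p_*L}2-1\Big)|\sigma'-\sigma|\le\nu\widetilde\eta .
\]
Hence, when the true point is compatible,
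\[
|\wh\lambda-\lambda_1|\le\nu\widetilde\eta/2\le\Delta_0+C_3\zeta .
\]
Choose $\zeta:=\xi/(2C_3)$, which is small enough if $\Delta_*$ is. The error is then less than $\Delta$, and \eqref{nsize} is the upper bound in (ii).\qed

\subsection{Proof of Theorem \ref{TH4} (Inconsistency)}\ 

\step{Step 1: Construction.}

Put $b:=\eta e^{-2}/2$, and let $V$ be the uniform cdf on $[1,2]$. For a subsequence $n_j$, define $u_j$ by
\[
(1-\epsilon)(1+b)u_j^{-1/\gamma}=k_{n_j}/n_j .
\]
Since $k/n\to0$, we can choose $n_j$ so that $u_1\ge1$, $u_{j+1}^{\lambda_1}\ge2u_j^{\lambda_1}$ and $u_{j+1}/u_j\to\infty$. Let $Q_j$ be the measure of mass $bu_j^{-\lambda_1}$ under which $\lambda_1\log(x/u_j)$ is uniformly distributed on $[1,2]$. For $x\ge1$, only indices with $u_j^{-\lambda_1}<e^2x^{-\lambda_1}$ give mass to $(x,\infty)$. Therefore
\[
\sum_jQ_j(x,\infty)\le2be^2x^{-\lambda_1}=\eta\ol F(x).
\]
Add to $\sum_jQ_j$ a uniform measure on $(0,1)$ so that the sum $Q$ has mass $\eta$. Take $w=\epsilon$ and let $F_c$ be the cdf of $Q/\eta$. Then $\ol F_*(x)=(1-\epsilon)\{\ol F(x)+Q(x,\infty)\}$, and \eqref{share} holds.

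\step{Step 2: Limit of the weighted excesses.}

All limits are taken along $n=n_j$. Locally uniformly in $y>0$,
\begin{equation}\label{limS}
\frac{\ol F_*(u_jy)}{(1-\epsilon)(1+b)u_j^{-\lambda_1}}\to S(y):=\frac{y^{-\lambda_1}+b\,\ol V(\lambda_1\log y)}{1+b}.
\end{equation}
The number of observations above $u_jy$ is thus binomial with mean $k\{y^{-\lambda_2}S(y)+o(1)\}$. The function $y^{-\lambda_2}S(y)$ is positive, strictly decreasing and equal to $1$ at $y=1$. Hence, with $m:=\lfloor\sqrt k\rfloor$, we have $Z_{n-k:n}/u_j\to1$ and $Z_{n-m:n}/u_j\to\infty$ in probability. By Lemma \ref{lemma3} and \eqref{limS}, for each $y\ge1$,
\[
S_n(y):=\exp\{\Lambda_n(Z_{n-k:n})-\Lambda_n(yZ_{n-k:n})\}\overset{\PP}{\to}S(y).
\]
The weight $a_{ik}$ equals the size of the jump of $S_n$ at $Y_i$, multiplied by a factor in $[1,1+1/i]$. So $\sum_ia_{ik}\le2$. With probability tending to one, $Y_i\le y$ implies $i>m$, and therefore
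\begin{equation}\label{vague}
\sum_{i=1}^ka_{ik}\mathbb I_{\{Y_i\le y\}}\overset{\PP}{\to}1-S(y),\qquad y\ge1 .
\end{equation}

\step{Step 3: The estimating equation.}

With $\beta(g):=\alpha(1+g)$, equation \eqref{mdpd} reads $\Psi_n(g)=0$, where
\[
\Psi_n(g):=\sum_{i=1}^ka_{ik}\Big(1-\frac{\log Y_i}g\Big)Y_i^{-\beta(g)/g}-\frac{\beta(g)}{\{1+\beta(g)\}^2}.
\]
The function $(1-g^{-1}\log y)y^{-\beta(g)/g}$ is continuous and vanishes as $y\to\infty$. Its derivative in $g$ is bounded for $y\ge1$ and $g$ near $\gamma_1$. Since $\sum_ia_{ik}\le2$, a consistent sequence of roots would force $\Psi_n(\gamma_1)\to0$ in probability.

On the other hand, put $\beta:=\beta(\gamma_1)$. We have $\int_0^\infty(1-t)e^{-(1+\beta)t}dt=\beta/(1+\beta)^2$, so \eqref{vague} yields
\[
\Psi_n(\gamma_1)\overset{\PP}{\to}\frac b{1+b}\Big\{\int_1^2(1-t)e^{-\beta t}dt-\frac\beta{(1+\beta)^2}\Big\}<0 .
\]
This is a contradiction for every $\alpha>0$.\qed

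\subsection{Proof of Theorem \ref{TH5} (Corrected estimator)}

By \eqref{share}, $P(Z>x)$ is within constant factors of $\ol F(x)\ol G(x)$. For $0<\theta<1$, the expected number of observations above $n^{\gamma(1\pm\theta)}$ is therefore $n^{\mp\theta+o(1)}$. It follows that
\begin{equation}\label{Tn}
T_n:=\log Z_{n-m_n:n}=\{\gamma+o_{\PP}(1)\}\log n .
\end{equation}
Lemma \ref{lemma3} gives $D_{m_n}=O_{\PP}(m_n^{-1/2})$. By \eqref{basic},
\begin{equation}\label{hat}
|\wh\lambda_n-\lambda_1|\le\frac{c+O_{\PP}\{(\log n)^{-\min(\rho,1/2)}\}}{\{\gamma+o_{\PP}(1)\}\log n}.
\end{equation}
Since $|\widetilde\lambda_n-\wh\lambda_n|\le d_n=o(1/\log n)$, part (i) follows. Without contamination, \eqref{hat} holds with $c=0$, so $\wh\lambda_n-\lambda_1=o_{\PP}(d_n)$. Then $|1/\check\gamma_1-\wh\lambda_n|\le d_n$ with probability tending to one, which proves (ii).\qed

\subsection{Proof of Theorem \ref{TH6} (Best constant)}\ 

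\step{Step 1: A family of contaminations.}

We perturb infinitely many scales at random, a device used for individual lower bounds in regression by \cite{AGK00}. Choose $c'\in(2K,c)$ and $\theta\in(0,1)$ with $\theta c'>2K$. For a large $M$, put
\[
v_0:=(c-c')/2,\qquad L_j:=M^j,\qquad \Delta_j:=c'/L_j,\qquad j\ge1 .
\]
For a sequence $\tau=(\tau_j)$ of zeros and ones, and $t\ge0$, let
\[
\lambda_\tau:=\lambda_0+\sum_j\tau_j\Delta_j,\qquad v_\tau(t):=v_0+\sum_j\tau_j\Delta_j\,(L_j-|t-L_j|)_+ .
\]
Given $t$, let $j$ be the first index with $t<2L_j$. In the last sum, the earlier terms vanish, the $j$th is at most $c'$, and the later ones add up to at most $2c'/(M-1)$. Moreover $\lambda_\tau-\lambda_0$ and $|v_\tau'|$ are at most $c'/(M-1)$. For large $M$ we thus have $v_0\le v_\tau\le c$ and $v_\tau'\le\lambda_0(1-e^{-v_0})$.

By Lemma \ref{lemma1}, $v_\tau$ defines a pre-censoring $\epsilon$-contamination of the strict Pareto law with exponent $\lambda_\tau$. Its cumulative hazard at $e^t$ is
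\begin{equation}\label{cum}
\lambda_0t+\sum_j\tau_j\Delta_j\big\{t-(L_j-|t-L_j|)_+\big\}.
\end{equation}

\step{Step 2: Proof of (i).}

The $j$th term in \eqref{cum} is nonnegative and vanishes for $t\le L_j$. Hence changing $\tau_j$ moves $\lambda_\tau$ by $\Delta_j$ and leaves the law of $(Z,\delta)$ unchanged on $\{\log Z\le L_j\}$. Let $n_j:=\lfloor\exp\{\theta(\lambda_0+\lambda_2)L_j\}\rfloor$. For samples of size $n_j$, the total variation distance between the two laws is at most
\[
n_j\,e^{-\lambda_0L_j}\,\ol G(e^{L_j})\to0 .
\]
Let $f_j(\tau):=\PP_\tau(|\ol\lambda_{n_j}-\lambda_\tau|\ge\Delta_j/2)$. If $\tau$ and $\tau'$ differ only in coordinate $j$, then $f_j(\tau)+f_j(\tau')\ge1-o(1)$, uniformly in $\tau$.

Now draw the $\tau_j$ as independent fair coin tosses. Then $\mathbf Ef_j\ge1/2-o(1)$, and the reverse Fatou lemma gives $\mathbf E\limsup_jf_j\ge1/2$. So $\limsup_jf_j(\tau)\ge1/2$ for some $\tau$. For this $\tau$ we have $\gamma=1/(\lambda_\tau+\lambda_2)$ and
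\[
\gamma\log n_j\cdot\frac{\Delta_j}2\to\frac{\theta c'}2\cdot\frac{\lambda_0+\lambda_2}{\lambda_\tau+\lambda_2}.
\]
The limit exceeds $K$ if $M$ was chosen large enough.

\step{Step 3: Proof of (ii).}

Choose $c''\in(c,2K)$. For $t\ge0$, let
\[
y(t):=\Lambda(e^t)-\lambda_1t,\qquad y_n(t):=\Lambda_n(e^t)-\wh\lambda_nt .
\]
By \eqref{Lam}, $y$ is bounded, and its oscillation on $[J,\infty)$ is less than $c''$ for some integer $J$. By Lemma \ref{lemma3}, \eqref{Tn} and \eqref{hat}, $y_n-y\to0$ in probability, uniformly on $[0,\sqrt{T_n}]$.

Let $J_n$ be the least integer in $[0,\sqrt{T_n}]$ such that the oscillation of $y_n$ on $[J_n,\sqrt{T_n}]$ is at most $c''$. Let $A_n$ be the average of the supremum and the infimum of $y_n$ on that interval. Define
\[
\ol\lambda_n:=\{\Lambda_n(e^{T_n})-A_n\}/T_n,
\]
and put $\ol\lambda_n:=0$ if $T_n\le0$ or if $J_n$ does not exist.

With probability tending to one, $J_n\le J$. For each integer $j\le J$, the supremum and the infimum of $y_n$ on $[j,\sqrt{T_n}]$ converge in probability to those of $y$ on $[j,\infty)$. The value $y(T_n)$ lies between the latter two when $T_n\ge J$. Hence $|y(T_n)-A_n|\le c''/2+o_{\PP}(1)$, and
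\[
T_n|\ol\lambda_n-\lambda_1|\le|y(T_n)-A_n|+D_{m_n}\le c''/2+o_{\PP}(1).
\]
Together with \eqref{Tn} and $c''/2<K$, this proves (ii).\qed

\section{\textbf{Appendix A: Instrumental results}}

\begin{lemma}\label{lemma1}
Let $F$ be a continuous cdf with $F(1)=0$, and let $v:[0,\infty)\to(0,c]$ be Lipschitz. Suppose either that $v$ is nonincreasing, or that $F$ is strict Pareto with exponent $\lambda$ and $v'\le\lambda(1-e^{-v})$ almost everywhere. Then
\[
\ol F_*(e^t):=\ol F(e^t)\,e^{v(t)-v(0)},\qquad t\ge0,
\]
defines a pre-censoring $\epsilon$-contamination of $F$, for every $G$.
\end{lemma}

\begin{proof}
Put $w:=1-e^{-v(0)}$ and $w\ol F_c(e^t):=(1-w)\ol F(e^t)(e^{v(t)}-1)$. The function $\ol F_c$ is continuous, equals $1$ at $x=1$ and tends to $0$. It is nonincreasing: this is clear in the first case, and in the second its logarithmic derivative in $t$ is $-\lambda+v'/(1-e^{-v})\le0$. Finally, $F_*=(1-w)F+wF_c$ and $w\ol F_c=(1-e^{-v})\ol F_*\le\epsilon\ol F_*$.
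\end{proof}

\begin{lemma}\label{lemma2}
Let two continuous cdfs $F_+$ and $F_-$ agree on $(0,x_0]$. Suppose that, beyond $x_0$, their tails are proportional to $x^{-\lambda}$ and $x^{-\lambda+2\Delta}$, where $0<\Delta\le\lambda/4$. Then, for every $G$,
\[
\KL(P_{F_+,G},P_{F_-,G})\le4\Delta^2\lambda^{-2}\,\ol F_+(x_0)\,\ol G(x_0).
\]
\end{lemma}

\begin{proof}
The two laws agree on $\{Z\le x_0\}$. The divergence is therefore $\ol F_+(x_0)\ol G(x_0)$ times the divergence between the conditional laws given $Z>x_0$. Given this event, $X$ and $C$ are independent, $C$ has the same law in both models, and $\log(X/x_0)$ is exponential with rate $\lambda$ or $\lambda-2\Delta$. By the data processing inequality, the conditional divergence is at most $-\log(1-z)-z\le z^2$, where $z:=2\Delta/\lambda\le1/2$.
\end{proof}

\begin{lemma}\label{lemma3}
Let the sample be drawn from $P_{F_*,G}$, with $F_*$ and $G$ continuous, and let $\Lambda=-\log\ol F_*$. For $1\le m<n$ and $0<y\le1$,
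\[
\PP\Big(\sup_{x\le Z_{n-m:n}}|\Lambda_n(x)-\Lambda(x)|\ge y\Big)\le3e^{-my^2/8}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Y(x):=\#\{j:Z_j\ge x\}$. The process $\Lambda_n-\Lambda$, stopped at $Z_{n-m:n}$, is a locally square integrable martingale with jumps at most $1/m$. Its total predictable variation is $\int_0^{Z_{n-m:n}}d\Lambda/\mathcal Y$ \citep[Section IV.1]{ABGK93}.

Let $\Lambda_Z:=-\log(\ol F_*\ol G)$, so that $d\Lambda\le d\Lambda_Z$. The variables $\Lambda_Z(Z_j)$ are standard exponential. By R\'enyi's representation of their spacings, the predictable variation is at most
\[
W:=\sum_{i=m+1}^nE_i/i^2,
\]
where the $E_i$ are independent and standard exponential. Since $-\log(1-z)\le2z$ on $[0,1/2]$, we have $\mathbf Ee^{m^2W/2}\le\exp(m^2\sum_{i>m}i^{-2})\le e^m$. Hence $\PP(W>3/m)\le e^{-m/2}$.

We now use Bernstein's inequality for martingales \citep[Lemma 2.1]{vdG95}. For a locally square integrable martingale started at $0$, with jumps bounded by $K$ in absolute value, the probability of reaching $y$ while the predictable variation is at most $s^2$ does not exceed $\exp[-y^2/\{2(yK+s^2)\}]$. Applying it to both signs, with $K=1/m$ and $s^2=3/m$, bounds the probability in the lemma by
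\[
2\exp\Big\{-\frac{my^2}{2(y+3)}\Big\}+e^{-m/2}\le3e^{-my^2/8}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma4}
Let $F\in\mathcal H(\lambda_1)$, $G\in\mathcal H(\lambda_2)$ and $A:=e^{a_F+a_G}$. For $x\ge1$,
\begin{align*}
P_{F,G}(Z>x,\delta=1)&=Ax^{-\lambda_1-\lambda_2}\{p+O(x^{-\rho})\},\\
P_{F,G}(Z>x,\delta=0)&=Ax^{-\lambda_1-\lambda_2}\{q+O(x^{-\rho})\},
\end{align*}
with constants depending only on $B$.
\end{lemma}

\begin{proof}
By \eqref{hall}, the first probability is
\[
\int_x^\infty\ol G\,dF=e^{a_G}\{1+O(x^{-\rho})\}\int_x^\infty y^{-\lambda_2}dF(y).
\]
Integration by parts shows that the last integral equals
\[
x^{-\lambda_2}\ol F(x)-\lambda_2\int_x^\infty y^{-\lambda_2-1}\ol F(y)\,dy=e^{a_F}x^{-\lambda_1-\lambda_2}\{1-q+O(x^{-\rho})\}.
\]
The second formula follows by exchanging $F$ and $G$.
\end{proof}

\end{document}
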